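\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{\mathsf d_{\mathsf H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Rate of Random Polytopes under the Hausdorff Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, the Hausdorff distance between a convex body and the convex hull of $n$ i.i.d.\ random points in it. The result holds for every body, sample size, dimension and norm, and for every log-concave distribution whose support is the body. The distance is of the order of the largest $\eps$ for which the body has, for some $k$, a family of $k$ disjoint caps of width $\eps$, each of probability at most $\ln(k+1)/n$. This is a dimension-free counterpart, for the Hausdorff metric, of the theorem of B\'ar\'any and Larman on the missing volume. For uniform distributions, we deduce that the random polytope is the center of an honest confidence ball whose radius has the optimal order at every single body. We also show that, up to absolute constants, balls are the easiest supports of given volume and simplices are the hardest of given diameter. Finally, in the Euclidean norm, balls are the only asymptotically easiest bodies of given volume, and a body achieves their rate if and only if its curvature function is essentially bounded away from zero.
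\end{abstract}

\section{Introduction}

The convex hull $\hat K_n$ of $n$ independent random points in a convex body $K\subseteq\R^d$ is the basic model of a random polytope, and it is the natural estimator of $K$. Since R\'enyi and Sulanke \cite{RS}, a central question has been how its accuracy depends on the shape of $K$.

For the missing volume and uniform points, the answer is known for all bodies. B\'ar\'any and Larman \cite{BL} proved that the expected missing volume is comparable, with constants that depend on $d$, to the volume of the union of all caps of probability $1/n$. Sch\"utt \cite{Schutt} found the coefficient of $n^{-2/(d+1)}$ for an arbitrary body.

For the Hausdorff distance, sharp results have concerned special classes. B\'ar\'any \cite{Barany} obtained the order $(\ln n/n)^{2/(d+1)}$ for smooth bodies with positive curvature and $n^{-1/d}$ for polytopes. Br\"aker, Hsing and Bingham \cite{BHB} found the planar limit laws in these two cases, and work of Calka and Yukich on smooth bodies in higher dimensions is reported in \cite{PSSW}. For points on the boundary, see \cite{GS,PSSW,Sonn}. Minimax bounds were proven in \cite{KT} and almost sure upper bounds in \cite{DW}.

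Our starting point is the article of Brunel \cite{Brunel}. It proves a uniform deviation inequality with rate $(\ln n/n)^{1/\alpha}$ when every cap of width $\eps$ has probability at least $L\eps^\alpha$. It also observes, by comparing minimax rates over classes of bodies, that smooth bodies appear to be the easiest supports and polytopes the hardest, in contrast with the missing volume. However, the rate $(\ln n/n)^{1/\alpha}$ is not always the true one: the logarithm is present for a ball and absent for a polytope.

Random polytopes have also been compared with floating bodies and centroid bodies, in fixed and in high dimension \cite{Fresen,DGT,Naszodi}. The general tool for such comparisons, the $\eps$-net theorem, guarantees that caps of probability about $d\ln n/n$ are hit, whereas a given cap of probability $1/n$ is often missed. The objective of this article is to close this gap in $n$ and in $d$ at the same time, for every convex body.

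\section{Notation, outline and contributions}

Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^d$, with unit ball $B$. The dual norm is $\|\cdot\|_*$, its unit ball is the polar body $U=B^\circ$, and $S=\partial U$. The Hausdorff distance $\dH$ and the diameter refer to $\|\cdot\|$. We write $|\cdot|$ for the volume in the appropriate dimension and $\kappa_d$ for the volume of the Euclidean unit ball. Unless stated otherwise, $c,c_0,c_1,A,A_1,\ldots$ are positive absolute constants, and the values of $c$ and $A$ may change from line to line.

Let $K$ be a convex body, with support function $h_K$ and width function $w_K(u)=h_K(u)+h_K(-u)$. For $u\in\R^d$ and $\eps>0$, set
$$\phi_u(x)=h_K(u)-\ip ux,\qquad C(u,\eps)=\{x\in K:\phi_u(x)\le\eps\},$$
and fix $x_u\in K$ with $\phi_u(x_u)=0$. When $u\in S$, we call $C(u,\eps)$ a \emph{cap of width $\eps$}. For every $u\in U$, the set $C(u,\eps)$ contains such a cap.

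The points $X_1,\ldots,X_n$ are i.i.d.\ with distribution $\mu$, and $\hat K_n$ is their convex hull. We always assume that $\mu$ has a log-concave density and that its support is $K$. When $\mu$ is uniform, we write $\PP_K$ and $\E_K$. The \emph{mass} of a set is its $\mu$-measure, and a cap is \emph{empty} if it contains no $X_i$. Since $\dH(\hat K_n,K)=\max_{u\in S}\min_i\phi_u(X_i)$, we have $\dH(\hat K_n,K)>\eps$ if and only if some cap of width $\eps$ is empty.

Three properties of caps will be useful. For $\theta\ge1$, convexity gives
\begin{equation}\label{homot}
C(u,\theta\eps)\subseteq x_u+\theta\,(C(u,\eps)-x_u).
\end{equation}
Since $\phi_v(x_u+\theta(x-x_u))\le\theta\phi_v(x)$, it follows that
\begin{equation}\label{boost}
C(u,\eps)\subseteq C(v,\eps')\quad\Longrightarrow\quad C(u,\theta\eps)\subseteq C(v,\theta\eps').
\end{equation}
Finally,
\begin{equation}\label{tilt}
w_{C(u,\eps)}(y)<\eps\quad\Longrightarrow\quad\text{all maximizers of $\ip{u+y}{\cdot}$ on $K$ lie in $C(u,\eps)$.}
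\end{equation}
Indeed, if $x\in K\setminus C(u,\eps)$, the segment $[x_u,x]$ contains a point $x'$ with $\phi_u(x')=\eps$, and $\ip{u+y}{x'-x_u}<0$.

If $\nu$ is a probability measure with a log-concave density and $Y$ is an affine function, then $b\mapsto\nu(Y\le b)$ and $b\mapsto\nu(Y>b)$ are log-concave. In particular, if $Y\ge0$ almost surely,
\begin{equation}\label{hazard}
\nu(Y>\theta b)\le\nu(Y>b)^\theta\qquad(b\ge0,\ \theta\ge1).
\end{equation}
We also use the inequalities of Gr\"unbaum and Borell, the latter for $Y\not\equiv0$ (see \cite[Section 5]{LV}):
\begin{equation}\label{GB}
\nu(Y\ge\E_\nu Y)\ge e^{-1},\qquad \nu\big(|Y|\ge b\|Y\|_{L^2(\nu)}\big)\le e^{1-b}.
\end{equation}
For an origin-symmetric convex body $L$, the Bourgain--Milman \cite{BM} and Blaschke--Santal\'o inequalities state that
\begin{equation}\label{santalo}
c_0^d\kappa_d^2\le|L|\,|L^\circ|\le\kappa_d^2.
\end{equation}
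For any convex body $L$, we have $(L-L)^\circ=\{w_L\le1\}$ and $|L|\le|L-L|\le4^d|L|$. See \cite{Schneider} for these and other classical facts.

In Section \ref{sec:main}, we prove the main theorem, a two-sided deviation inequality for $\dH(\hat K_n,K)$ with absolute constants. In Section \ref{sec:opt}, we show that the same quantity gives the optimal size of honest confidence sets at each convex body. In Section \ref{sec:extreme}, we find its smallest and largest possible orders for uniform distributions, simultaneously in $n$ and $d$. In Section \ref{sec:best}, we prove an asymptotic lower bound with the sharp constant and characterize the bodies that achieve the best rate.

\section{Behavior of the random polytope}\label{sec:main}

\subsection{A two-sided deviation inequality}

\begin{definition}\label{def}
Let $\eps_n=\eps_n(\mu)$ be the supremum of all $\eps>0$ with the following property: for some integer $k\ge1$, there are $k$ pairwise disjoint caps of width $\eps$, each of mass at most $\ln(k+1)/n$.
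\end{definition}

We have $0<\eps_n\le\diam K$, and every $\eps\in(0,\eps_n)$ has the stated property. When $\mu$ is uniform, we write $\eps_n(K)$. Such a family of caps is the obstacle met in the coupon collector's problem. The next theorem says that it is the only obstacle to the approximation of $K$.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for all $d,n\ge1$, all norms on $\R^d$, all log-concave distributions $\mu$ whose support is a convex body $K$, and all $x\ge0$,
$$\PP\big[\dH(\hat K_n,K)<x\,\eps_n\big]\le4x
\qquad\text{and}\qquad
\PP\big[\dH(\hat K_n,K)>x\,\eps_n\big]\le2e^{-cx}.$$
\end{theorem}

\begin{proof}
For disjoint caps $C_1,\ldots,C_k$ of mass less than one, put
$$q_i=(1-\mu(C_i))^n,\qquad Z=\frac1k\sum_{i=1}^k\frac{\mathbf 1\{C_i\text{ is empty}\}}{q_i}.$$
Then $\E Z=1$. The summands have nonpositive covariances, because $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$. By Chebyshev's inequality,
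\begin{equation}\label{second}
\PP[\text{no $C_i$ is empty}]\le\Var Z\le\frac1k\max_i\left(\frac1{q_i}-1\right).
\end{equation}

\begin{lemma}\label{hidden}
Let $0<\eps<\eps_n$ and $0<\lambda\le1/4$. For some $k\ge1$, there are $k$ disjoint caps of width $\lambda\eps$ with $q_i\ge(k+1)^{-4\lambda}$ for all $i$. For these caps, $\Var Z\le4\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{hidden}]
Take a family of caps of width $\eps$ as in Definition \ref{def}. If it has more than one member, discard the heaviest. The $k$ remaining caps have mass at most $\min\{\ln2,\,2\ln(k+1)/n\}$. As $1-a\ge e^{-2a}$ on $[0,\ln2]$, each is empty with probability at least $(k+1)^{-4}$. Reduce the widths to $\lambda\eps$ and apply \eqref{hazard} to obtain the bound on $q_i$. Finally, $(k+1)^{4\lambda}-1\le4\lambda k$.
\end{proof}

The first inequality of the theorem follows from \eqref{second} and Lemma \ref{hidden}, by letting $\eps$ increase to $\eps_n$. The second rests on the following covering result, which is proven in Section \ref{sec:cover}. From now on, $\tau=25600$.

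\begin{proposition}\label{cover}
Suppose that every cap of width $1$ has mass at least $p>0$. Let $s\ge2$, let $S_s=\{u\in S:\mu(C(u,\tau))\le sp\}$, and let $u_0\in S_s$. Then the set
$$\{u\in S_s:C(u,1)\cap C(u_0,1)\ne\emptyset\}$$
can be partitioned into at most $\exp(A\ln^5s)$ classes such that $C(u,\tau)\subseteq C(v,2\tau)$ whenever $u$ and $v$ are in the same class.
\end{proposition}

Dilate $K$ and $\mu$ so that $\eps_n=1/2$. By the case $k=1$ of Definition \ref{def}, every cap of width $1$ has mass at least $p=(\ln2)/n$. Hence $S$ is covered by the sets
$$T_s=\{u\in S:sp/2\le\mu(C(u,\tau))\le sp\},\qquad s=2,4,8,\ldots$$
Any $k$ disjoint caps $C(u,1)$ with $u\in T_s$ have masses at most $(s\ln2)/n$, so $k<2^s$, since $\eps_n<1$. Take a maximal such family and apply Proposition \ref{cover} to each of its members. This partitions $T_s$ into at most $2^s\exp(A\ln^5s)\le e^{A_1s}$ classes, where $A_1\ge1$.

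Choose a representative $u$ in each class, and let $\theta\ge6A_1$. By \eqref{boost}, $C(u,\theta\tau)\subseteq C(v,2\theta\tau)$ for every $v$ in the class. By \eqref{hazard}, $C(u,\theta\tau)$ is empty with probability at most $(1-sp/2)^{\theta n}\le e^{-\theta s/3}$. Therefore
$$\PP\big[\dH(\hat K_n,K)>4\theta\tau\eps_n\big]\le\sum_{s=2,4,8,\ldots}e^{A_1s-\theta s/3}\le2e^{-\theta/3}.$$
This proves the second inequality for $x\ge24\tau A_1$. For smaller $x$, it is trivial once $c$ is small enough.
\end{proof}

Taking $x=1/8$ in the first inequality and integrating the second gives the order of all moments.

\begin{corollary}\label{moments}
Under the assumptions of Theorem \ref{main}, for all real $q\ge1$,
$$\frac{\eps_n}{16}\le\E\big[\dH(\hat K_n,K)^q\big]^{1/q}\le Aq\,\eps_n.$$
\end{corollary}

\subsection{Covering the neighbors of a cap}\label{sec:cover}

In this subsection, the assumptions of Proposition \ref{cover} are in force and $m=440\ln s$. A volumetric net of directions would have exponential size in $d$. We will show that the number of directions that matter is controlled by $s$ alone.

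For $u\in S_s$, let $D_u=C(u,20\tau)$ and let $\mu_u=\mu(\cdot\mid D_u)$, which is log-concave. The function $b\mapsto\ln(\mu(C(u,b))/p)$ is concave, nonnegative at $1$ and at most $\ln s$ at $\tau$. Since $(20\tau-1)/(\tau-1)\le40$,
\begin{equation}\label{growth}
\mu(D_u)\le s^{40}p.
\end{equation}
The first lemma transfers the lower bound on the caps of $K$ to halfspaces that cut $D_u$ in any direction.

\begin{lemma}\label{inherit}
For all $u\in S_s$, $x\in C(u,\tau)$ and $y\in U$,
$$\mu_u\{z:\ip y{z-x}\ge-2\}\ge e^{-m}.$$
\end{lemma}

\begin{proof}
Let $\Lambda(\xi)=\ln\int e^{\ip\xi z}d\mu(z)$. Integrating over the cap of width $1$ in the direction $\xi$ gives $\Lambda(\xi)\ge h_K(\xi)-\|\xi\|_*+\ln p$. Hence
$$\Psi(\xi):=\Lambda(\xi)-\ip\xi x+2\|\xi\|_*\ge\ln p+\|\xi\|_*,$$
so the convex function $\Psi$ has a minimizer $\xi$. The probability measure $d\nu=e^{\ip\xi z-\Lambda(\xi)}d\mu$ is log-concave, with mean $x'=\nabla\Lambda(\xi)$. The first order condition says that $\|x-x'\|\le2$ and $\ip\xi{x-x'}=2\|\xi\|_*$. Thus, with $Y(z)=\ip\xi{z-x'}$,
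\begin{equation}\label{compare}
d\mu=e^{\Psi(\xi)-Y}d\nu\ge p\,e^{-Y}d\nu.
\end{equation}

Since $\E_\nu\phi_u=\phi_u(x')\le\tau+2$, Markov's inequality gives $\nu(K\setminus D_u)\le0.1$. Let $a=44\ln s$. By \eqref{growth} and \eqref{compare}, $\nu(D_u\cap\{Y\le-a\})\le s^{40}e^{-a}\le0.1$. So $\nu(Y>-a)\ge0.8$, while $\nu(Y>0)\le1-e^{-1}\le0.64$ by \eqref{GB}. Log-concavity of $b\mapsto\nu(Y>b)$ now yields
$$\nu(Y>9a)\le0.64\cdot0.8^9\le0.1.$$
Consider $Q=\{z\in D_u:Y(z)\le9a,\ \ip y{z-x'}\ge0\}$. By \eqref{GB}, $\nu(Q)\ge e^{-1}-0.2\ge s^{-3}$. Then \eqref{compare} gives $\mu(Q)\ge ps^{-399}$, and \eqref{growth} gives $\mu_u(Q)\ge s^{-439}$. On $Q$, we have $\ip y{z-x}\ge-\|x-x'\|\ge-2$.
\end{proof}

\begin{lemma}\label{neighbor}
If $u,v\in S_s$ and $C(u,1)\cap C(v,1)\neq\emptyset$, then $C(u,\tau)\subseteq C(v,e^m)$.
\end{lemma}

\begin{proof}
Let $\bar u=(u+v)/2\in U$. A common point of the two caps shows that $h_K(\bar u)\ge(h_K(u)+h_K(v))/2-1$. Hence $\phi_u+\phi_v\le4$ on $C(\bar u,1)$, a set of mass at least $p$. By \eqref{growth}, $\mu_u(\phi_v\le4)\ge s^{-40}$, and \eqref{hazard} gives
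$$\mu_u(\phi_v>8ms^{40})\le(1-s^{-40})^{2ms^{40}}\le e^{-2m}.$$
For $x\in C(u,\tau)$, Lemma \ref{inherit} with $y=-v$ gives $\mu_u(\phi_v\ge\phi_v(x)-2)\ge e^{-m}$. Therefore $\phi_v(x)\le2+8ms^{40}\le e^m$.
\end{proof}

For $u\in S_s$, define a norm on $\R^d$ by $|y|_u=\max\{|\ip y{x-x_u}|:x\in C(u,\tau)\}$. The next lemma replaces the volumetric bound. Its proof combines separation by random points, as in Dudley \cite{Dudley}, with an encoding in the spirit of the perceptron mistake bound \cite{Novikoff} and of sample compression \cite{LW}.

\begin{lemma}\label{halve}
Let $u\in S_s$ and $r\ge3200$. In the norm $|\cdot|_u$, every subset of $U$ of diameter at most $r$ can be partitioned into at most $\exp(Am^3)$ sets of diameter at most $r/2$.
\end{lemma}

\begin{proof}
Identify $y\in\R^d$ with the function $y(z)=\ip y{z-x_u}$, and let $|y|_2$ be its norm in $L^2(\mu_u)$. By \eqref{homot},
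\begin{equation}\label{sup}
|y(z)|\le20|y|_u\qquad\text{for all }z\in D_u.
\end{equation}
Suppose that $y\in2U$ and $|y|_u\ge8$. Apply Lemma \ref{inherit} to $\pm y/2$, at a point $x\in C(u,\tau)$ where $\pm y(x)=|y|_u$. This gives the first of the following inequalities, and the second then follows from \eqref{GB}:
\begin{equation}\label{reverse}
\mu_u\{z:|y(z)|\ge|y|_u/2\}\ge e^{-m},\qquad|y|_u\le4m|y|_2.
\end{equation}

Let $y_0$ belong to the given subset and let $V=\{y\in U:|y-y_0|_u\le r\}$, which is compact and convex. Take a maximal set $T\subseteq V$ whose points are at distance at least $r/4$ from each other, and let $J$ be its cardinality. It suffices to prove that $\ln J\le Am^3$, and we may assume that $J\ge2$. Draw $N=\lceil2e^m\ln J\rceil$ independent points from $\mu_u$. By \eqref{reverse} and a union bound over pairs, there is a realization $z_1,\ldots,z_N\in D_u$ such that
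\begin{equation}\label{separate}
\max_{i\le N}|y(z_i)-y'(z_i)|\ge r/8\qquad\text{for all distinct }y,y'\in T.
\end{equation}

We encode each $y\in T$ as follows. Start with $V_0=V$. At step $l\ge0$, let $y_l$ be the point of $V_l$ closest to $y_0$ in the Hilbert norm $|\cdot|_2$. Stop if $|y(z_i)-y_l(z_i)|<r/20$ for all $i$. Otherwise, record an index $i$ and a sign $\sigma$ with $\sigma(y(z_i)-y_l(z_i))\ge r/20$, and set
$$V_{l+1}=\{v\in V_l:\sigma(v(z_i)-y_l(z_i))\ge r/20\}.$$
This set is compact and convex, and it contains $y$. By \eqref{sup}, $|y_{l+1}-y_l|_u\ge r/400\ge8$, so \eqref{reverse} gives $|y_{l+1}-y_l|_2\ge r/(1600m)$. Since $y_l$ is the projection of $y_0$ onto $V_l$ and $y_{l+1}\in V_l$,
$$|y_{l+1}-y_0|_2^2\ge|y_l-y_0|_2^2+|y_{l+1}-y_l|_2^2.$$
The left side is at most $(20r)^2$ by \eqref{sup}. Hence at most $L=(32000m)^2$ pairs $(i,\sigma)$ are recorded.

The recorded word determines the final point $y_l$, which determines $y$ by \eqref{separate}. Thus $J\le(2N+1)^L$, and
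$$\ln J\le L(2m+\ln\ln J)\le2mL+L\ln(2L)+\tfrac12\ln J.$$
It follows that $\ln J\le Am^3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cover}]
Call $G\subseteq S_s$ \emph{$\rho$-coherent} if $C(u,\tau)\subseteq C(v,\rho\tau)$ for all $u,v\in G$. For $u,v$ in the set of the proposition, Lemma \ref{neighbor} and \eqref{boost} give
$$C(u,\tau)\subseteq C(u_0,e^m\tau)\subseteq C(v,e^{2m}\tau).$$
So this set is $e^{2m}$-coherent.

Let $G$ be nonempty and $\rho$-coherent, with $2<\rho\le e^{2m}$, and fix $u\in G$. For $v\in G$, we have $0\le\phi_v\le\rho\tau$ on $C(u,\tau)$, so $|v|_u\le\rho\tau$. After $\lceil\log_2(16\rho)\rceil$ rounds of Lemma \ref{halve}, $G$ is split into at most $\exp(Am^4)$ pieces of $|\cdot|_u$-diameter at most $\tau/8=3200$.

Let $v,v'$ be in the same piece and let $x\in C(v,\tau)$. Both $x$ and $x_{v'}$ lie in $C(u,\rho\tau)$. By \eqref{homot},
$$\phi_{v'}(x)=\ip v{x_{v'}-x}+\ip{v'-v}{x_{v'}-x}\le\phi_v(x)+2\rho|v'-v|_u\le\tau+\frac{\rho\tau}4\le\frac{3\rho\tau}4.$$
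Thus each piece is $(3\rho/4)$-coherent. Repeating this at most $Am$ times produces at most $\exp(Am^5)$ classes, all $2$-coherent.
\end{proof}

\subsection{Special cases}\label{sec:special}

Let $n\ge3$.

\paragraph{A lower bound on the mass of all caps}
Suppose that every cap of width $\eps$ has mass greater than $(\ln n)/n$. Then a disjoint family of such caps has fewer than $n$ members, so $\eps_n\le\eps$. Under the assumption $\mu(C(u,\eps))\ge L\eps^\alpha$ for $\eps\le\eps_0$ of \cite{Brunel}, we obtain $\eps_n\le(\ln n/(Ln))^{1/\alpha}$ as soon as this number is less than $\eps_0$. For log-concave $\mu$, this recovers the rate of \cite{Brunel} with no further dependence on $d$. Projections of uniform distributions on higher dimensional convex bodies are log-concave, so they are included.

\paragraph{The Euclidean ball}
For the uniform distribution and the Euclidean norm, a cap of width $\eps\le1$ of the unit ball has mass
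\begin{equation}\label{ballcap}
\frac{\kappa_{d-1}}{\kappa_d}\int_0^\eps\big(b(2-b)\big)^{\frac{d-1}2}db\ge\frac{\eps^{(d+1)/2}}{d+1}.
\end{equation}
By the previous case, $\eps_n\le A(\ln n/n)^{2/(d+1)}$.

\paragraph{The regular simplex}
In the same setting, a regular simplex $K$ has height $H\ge\diam(K)/\sqrt2$. The cap of width $\eps\le H$ at a vertex, parallel to the opposite facet, has mass $(\eps/H)^d$. Hence $\eps_n\ge c\diam(K)\,n^{-1/d}$.

\section{Rate-optimality at every convex body}\label{sec:opt}

From now on, $\mu$ is uniform. A constant estimator has no error at one body, so optimality at each body has to be formulated under a constraint. We use the usual one for confidence sets. A statistic $(\tilde K,\tilde r)$, consisting of a nonempty compact set and a radius, is \emph{$\alpha$-honest} if $\PP_K[\dH(\tilde K,K)\le\tilde r]\ge1-\alpha$ for all convex bodies $K$.

\begin{theorem}\label{conf}
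Let $0<\alpha\le1/4$.
\begin{enumerate}
\item[(i)] Every $\alpha$-honest statistic satisfies $\E_K[\tilde r]\ge\eps_n(K)/512$ for every convex body $K$.
\item[(ii)] Let $M=1+\lceil(32/\alpha)^d\log_2(2/\alpha)\rceil$, $n\ge M$, $n'=\lfloor n/M\rfloor$ and $\hat r=2\dH(\hat K_{n'},\hat K_n)$. Then $(\hat K_n,\hat r)$ is $\alpha$-honest, and $\E_K[\hat r]\le AM\eps_n(K)$ for every convex body $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\eps<\eps_n(K)$ and $\lambda=1/64$, and take the caps $C_i$ of Lemma \ref{hidden}. The closure $K_i$ of $K\setminus C_i$ is a convex body with $\dH(K,K_i)\ge\lambda\eps$. Moreover, $Z$ is the likelihood ratio of $k^{-1}\sum_i\PP_{K_i}$ with respect to $\PP_K$. On the event $F=\{\dH(\tilde K,K)\le\tilde r<\lambda\eps/2\}$, we have $\dH(\tilde K,K_i)>\tilde r$ for all $i$. Honesty gives $\E_K[Z\mathbf 1_F]\le\alpha$, and hence
$$\PP_K[\tilde r<\lambda\eps/2]\le\alpha+\PP_K[F]\le2\alpha+\sqrt{\Var Z}\le\frac34.$$
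So $\E_K[\tilde r]\ge\lambda\eps/8$.

(ii) Let $\delta=\dH(\hat K_{n'},K)$ and $\lambda=\alpha/8$. By Theorem \ref{main}, $\delta\ge\lambda\eps_{n'}$ with probability at least $1-\alpha/2$. Condition on the first $n'$ points, suppose that this inequality holds, and choose $u\in S$ with $h_K(u)-h_{\hat K_{n'}}(u)=\delta$. Every cap of width $2\eps_{n'}$ has mass at least $(\ln2)/n'$. By \eqref{homot}, $C(u,\delta/2)$ has mass at least $(\lambda/4)^d(\ln2)/n'$. There remain at least $(M-1)n'$ points, and they all miss this cap with probability at most $\alpha/2$. If one of them hits it, then $\hat r\ge\delta\ge\dH(\hat K_n,K)$. This proves honesty.

Next, $\hat r\le2\delta$, so $\E_K[\hat r]\le A\eps_{n'}$ by Corollary \ref{moments}. Apply Lemma \ref{hidden} with sample size $n'$ and with $n'/(4n)$ in place of $\lambda$. The resulting caps have mass at most $\ln(k+1)/n$. Hence $\eps_{n'}\le(4n/n')\eps_n\le8M\eps_n$.
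\end{proof}

Thus, in each fixed dimension, honest confidence sets can adapt to every convex body with no logarithmic loss. Unlike the other constants so far, the factor $M$ depends on $d$.

\section{Uniform distributions: The two extreme rates}\label{sec:extreme}

The next theorem turns the observation of \cite{Brunel} on easy and hard supports into a statement about all convex bodies.

\begin{theorem}\label{extreme}
For all $d\ge2$, $n\ge3$, all norms and all convex bodies $K\subseteq\R^d$,
$$c\left(\frac{|K|}{|B|}\right)^{\frac1d}\left(\frac{\ln n}n\right)^{\frac2{d+1}}\le\E_K\big[\dH(\hat K_n,K)\big]\le A\diam(K)\,n^{-\frac1d}.$$
\end{theorem}

By Section \ref{sec:special}, in the Euclidean norm, balls attain the lower bound and regular simplices attain the upper bound, up to absolute constants. The upper bound also removes the logarithmic gap left in \cite[Section 5]{Brunel}.

The lower bound needs two lemmas. The first finds many directions with light caps. It uses the Jacobian of the gradient of the logarithmic Laplace transform, a device taken from Klartag \cite{Klartag}. For $\xi\ne0$, write $\bar\xi=\xi/\|\xi\|_*$.

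\begin{lemma}\label{light}
Suppose that $|K|=|B|$ and let $\eps>0$. There is a measurable set $G\subseteq U\setminus\{0\}$ with $|G|\ge|U|/4$ such that $\mu(C(\bar\xi,\eps))\le(A_2\eps)^{(d+1)/2}$ for all $\xi\in G$.
\end{lemma}

\begin{proof}
Place the centroid of $K$ at the origin, so that $h_K\ge w_K/(d+1)$. Let $g(\xi)=\int e^{-\phi_\xi}d\mu$ and let $\Lambda$ be as in the proof of Lemma \ref{inherit}. The probability measure $e^{-\phi_\xi}d\mu/g(\xi)$ has mean $\nabla\Lambda(\xi)$, covariance $\nabla^2\Lambda(\xi)$ and Lebesgue density at most $1/(|K|g(\xi))$. Gaussian laws maximize the entropy for a given covariance, so $(|K|g(\xi))^2\le(2\pi e)^d\det\nabla^2\Lambda(\xi)$. As $\nabla\Lambda$ is injective, every measurable set $\Xi$ satisfies
\begin{equation}\label{jac}
\int_\Xi g(\xi)^2d\xi\le(2\pi e)^d\,\frac{|\nabla\Lambda(\Xi)|}{|K|^2}.
\end{equation}
The function $\theta^dg(\theta\xi)=|K|^{-1}\int_{\theta(K-x_\xi)}e^{\ip\xi z}dz$ is nondecreasing in $\theta>0$. Differentiating its logarithm at $\theta=1$ gives $\phi_\xi(\nabla\Lambda(\xi))\le d$.

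Let $W=\{w_K\le1\}$ and $\beta=c_0/2$. By \eqref{santalo}, $|\beta W|\le|U|/2$. Take $\Xi=(d/\eps)(U\setminus\beta W)$. By \eqref{santalo} and $d^d\kappa_d^2\ge1$, we have $|K||\Xi|\ge(c_0/\eps)^d/2$. For $\xi\in\Xi$, we have $h_K(\xi)\ge\beta/(2\eps)$, and therefore
$$\ip\xi{\nabla\Lambda(\xi)}\ge(1-\delta)h_K(\xi),\qquad\delta=2d\eps/\beta.$$
If $\delta<1$, the point $\nabla\Lambda(\xi)$ thus lies in $K$ and outside the interior of $(1-\delta)K$. In all cases, $|\nabla\Lambda(\Xi)|\le d\delta|K|$.

By \eqref{jac}, the average of $g^2$ over $\Xi$ is at most $(A\eps)^{d+1}$. So $g^2\le2(A\eps)^{d+1}$ on at least half of $\Xi$. Let $G$ be this part of $\Xi$, multiplied by $\eps/d$. For $\xi\in\Xi$, we have $\phi_\xi\le d$ on $C(\bar\xi,\eps)$, so this cap has mass at most $e^dg(\xi)$.
\end{proof}

The second lemma extracts disjoint caps. Counting caps through the volumes of their polars is an idea used in polytope approximation, for instance in \cite{AAFM}.

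\begin{lemma}\label{pack}
Suppose that every cap of width $\eps$ has mass at least $p>0$. Let $M\ge1$, and let $G\subseteq U\setminus\{0\}$ be a measurable set such that $\mu(C(\bar\xi,\eps))\le Mp$ for all $\xi\in G$. Then among these caps there are $k$ pairwise disjoint ones, where
$$k\ge\frac{p\,|K|\,|G|}{\kappa_d^2\,(R\eps)^d},\qquad R=(\tau^dM)^{440}.$$
\end{lemma}

\begin{proof}
Dilate $K$ so that $\eps=1$. By \eqref{homot}, $\bar\xi\in S_s$ for all $\xi\in G$, with $s=\tau^dM$. Let $C_1,\ldots,C_k$ be a maximal disjoint family of the caps in question. For $\xi\in G$, the cap $C(\bar\xi,1)$ meets some $C_i$. By Lemma \ref{neighbor}, $C_i\subseteq C(\bar\xi,R)$, so $w_{C_i}(\xi)\le R$. Hence $G$ is covered by the sets $R(C_i-C_i)^\circ$. By \eqref{santalo}, each has volume at most $R^d\kappa_d^2/(p|K|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{extreme}]
By Corollary \ref{moments}, it is enough to prove both bounds for $\eps_n(K)$.

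For the lower bound, assume that $|K|=|B|$. Put $\ell=\ln n$, $p=(\ln2)/n$ and $\eps=c_1(\ell/n)^{2/(d+1)}$, where $c_1$ is a small absolute constant. The caps given by Lemma \ref{light} have mass at most $\eta\ell/n$, with $\eta=(A_2c_1)^{(d+1)/2}\le1/4$. If some cap of width $\eps$ has mass at most $p$, then $\eps_n\ge\eps$.

Otherwise, $\eta\ell\ge\ln2$. This gives $\ell\ge A_3^d$, where $A_3\ge\tau$ can be made as large as we wish by decreasing $c_1$. Apply Lemma \ref{pack} with $M=\ell$, so that $R\le\ell^{880}$. We have $|K||G|\ge c_0^d\kappa_d^2/4$ and, since $d\ge2$, $\eps^d\le c_1^d(\ell/n)^{4/3}$. Thus, for $c_1$ small enough,
$$k\ge n^{1/3}\ell^{-881d}\ge n^{1/3}\exp(-881\ln^2\ell)\ge n^{1/4}.$$
These $k$ caps have mass at most $\ell/(4n)\le\ln(k+1)/n$, so again $\eps_n\ge\eps$.

For the upper bound, assume that $\diam K=1$, so that $U\subseteq W=\{w_K\le1\}$. Let $C_i=C(u_i,\eps)$, $i\le k$, be as in Definition \ref{def}. Each $C_i$ contains $H_i=x_{u_i}+\eps(K-x_{u_i})$. So we can write $\max_i\mu(C_i)=s\eps^d$ with $s\ge1$. The volume of a convex body lies between $1/d$ times and one times the product of its width in a Euclidean unit direction and its largest orthogonal section. Therefore
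$$w_{C_i}\le d\,\frac{|C_i|}{|H_i|}\,w_{H_i}\le ds\eps\,w_K.$$
By \eqref{tilt}, the sets $u_i+(ds)^{-1}W$ have disjoint interiors. They lie in $2W$, so $k\le(2ds)^d$. It follows that
$$ns\eps^d\le\ln(k+1)\le d\ln(4ds)\le4d^2s,$$
and hence $\eps\le4n^{-1/d}$.
\end{proof}

The freedom to choose the norm gives an affine invariant statement. For $B=K-K$, we have $(|K|/|B|)^{1/d}\ge1/4$ and $\diam K=1$. In its own norm, every convex body therefore has an expected error between $c(\ln n/n)^{2/(d+1)}$ and $An^{-1/d}$.

\section{Euclidean case: The supports that achieve the best rate}\label{sec:best}

In this section, the norm is Euclidean, $d\ge2$ and $K$ are fixed, and $n\to\infty$. The \emph{curvature function} $f_K$ is the density of the absolutely continuous part of the surface area measure of $K$, with respect to the spherical Lebesgue measure. For a smooth body with positive curvature, it is the reciprocal of the Gauss curvature. For an arbitrary body, Aleksandrov's theorem says that $h_K$ has a second order Taylor expansion at almost every $u\in S$, and that the determinant of its Hessian on $u^\perp$ equals $f_K(u)$ almost everywhere (see \cite{Hug,Schneider}). Set
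$$f_*=\operatorname*{ess\,inf}f_K,\qquad
\Theta(K)=\left(\frac{|K|^2}{\kappa_d^2f_*}\right)^{\frac1{d+1}}\in(0,\infty],\qquad
r_n=\frac12\left(\frac{(d-1)\kappa_d\ln n}{\kappa_{d-1}\,n}\right)^{\frac2{d+1}}.$$
For smooth bodies, constants involving the maximal curvature are familiar from \cite{BHB,GS}. The point of the next theorem is that it makes no assumption on $K$.

\begin{theorem}\label{best}
Let $K$ be a convex body and let $\varrho=(|K|/\kappa_d)^{1/d}$.
\begin{enumerate}
\item[(i)] For all $0<\theta<\Theta(K)$, $\PP_K[\dH(\hat K_n,K)>\theta r_n]\to1$.
\item[(ii)] If $K$ is a ball, then $\dH(\hat K_n,K)/r_n\to\varrho$ in probability. Otherwise, $\Theta(K)>\varrho$.
\item[(iii)] If $f_*>0$, then $\E_K[\dH(\hat K_n,K)]=O(r_n)$. If $f_*=0$, then $\dH(\hat K_n,K)/r_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $u$ be a direction at which Aleksandrov's theorem applies, and let $Q$ be the Hessian on $u^\perp$ plus a small positive multiple of the identity. Write $x\in K$ as $x_u+z-bu$, with $z\in u^\perp$. The inequality $\ip{u+y}x\le h_K(u+y)$ gives $\ip yz\le b+\frac12\ip{Qy}y$ for all $y$ in a fixed neighborhood of the origin in $u^\perp$. For small $b>0$, maximizing over $\ip{Qy}y=2b$ yields $\ip{Q^{-1}z}z\le2b$. So the section of $K$ at depth $b$ has volume at most $\kappa_{d-1}(2b)^{(d-1)/2}\sqrt{\det Q}$. Integrate in $b$ and let $Q$ tend to the Hessian. With $\gamma=(d-1)/(d+1)$, we obtain
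$$\limsup_{n\to\infty}\frac n{\ln n}\,\mu(C(u,\theta r_n))\le\gamma\,\theta^{\frac{d+1}2}\,\frac{\kappa_d\sqrt{f_K(u)}}{|K|}.$$
Since $\theta<\Theta(K)$, the right side is less than $\gamma$ on a set of positive measure. Hence there are $\gamma'<\gamma$, an integer $n_0$ and a set $\Omega\subseteq S$ of positive measure such that $\mu(C(u,\theta r_n))\le\gamma'(\ln n)/n$ for all $u\in\Omega$ and $n\ge n_0$.

Let $p=1/(n\ln n)$. If some cap of width $\theta r_n$ has mass less than $p$, it is empty with probability at least $1-1/\ln n$. Otherwise, apply Lemma \ref{pack} with $M=\ln^2n$ and $G=\{bu:0<b\le1,\ u\in\Omega\}$. It gives $k\ge n^{-1-o(1)}r_n^{-d}=n^{\gamma-o(1)}$ disjoint caps, each of which is empty with probability at least $n^{-\gamma'-o(1)}$. By \eqref{second}, one of them is empty with probability tending to one.

(ii) Place the origin in the interior of $K$, and let $S_K$ be the surface area measure. By Urysohn's inequality,
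$$\kappa_d\varrho^d=\frac1d\int h_K\,dS_K\ge\frac{f_*}d\int_Sh_K(u)\,du\ge f_*\kappa_d\varrho.$$
Thus $f_*\le\varrho^{d-1}$, which means that $\Theta(K)\ge\varrho$. Equality forces equality in Urysohn's inequality, so that $K$ is a ball.

Now let $K$ be the unit ball and let $\theta>\theta'>1$. A cap of small width $\eps$ is the convex hull of a spherical cap of angular radius $(1+o(1))\sqrt{2\eps}$. So there are $O(r_n^{-(d-1)/2})=O(n^\gamma)$ caps of width $\theta'r_n$ such that every cap of width $\theta r_n$ contains one of them. By the integral in \eqref{ballcap}, each has mass $(1+o(1))\gamma(\theta')^{(d+1)/2}(\ln n)/n$. A union bound gives $\PP_K[\dH(\hat K_n,K)>\theta r_n]\to0$. Together with (i), this proves the convergence.

(iii) The case $f_*=0$ follows from (i). Suppose that $f_*>0$. In the rest of the proof, $c$ and $A$ may depend on $K$. Let $C=C(u,\eps)$, with $u\in S$ and $\eps\le\diam K$, and let $P$ be its orthogonal projection onto $u^\perp$. The cap $C$ contains a homothetic copy of $K$ with ratio $\eps/\diam K$, and hence a ball of radius $c\eps$. So the set $Y=\{y\in u^\perp:w_P(y)<\eps\}$ lies in the ball of radius $A$ about the origin. By \eqref{santalo} in $u^\perp$, $|Y|\ge c\eps^{d-1}/|P|$.

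The set $\Omega=\{(u+y)/\|u+y\|:y\in Y\}$ has spherical measure at least $c|Y|$, and $\ip uv\ge c$ for all $v\in\Omega$. By \eqref{tilt}, the boundary points of $K$ with an outer normal in $\Omega$ lie in $C$. They project injectively into $P$, with Jacobian at least $c$ almost everywhere. Hence
$$cf_*|Y|\le S_K(\Omega)\le A|P|,$$
which gives $|P|\ge c\eps^{(d-1)/2}$. The length of the chords of $C$ parallel to $u$ is a concave function on $P$ with maximum at least $c\eps$. So $|C|\ge c\eps|P|\ge c\eps^{(d+1)/2}$, uniformly in $u$. The first case of Section \ref{sec:special} and Corollary \ref{moments} complete the proof.
\end{proof}

The rolling ball condition of \cite{Brunel} bounds each principal curvature from above. Theorem \ref{best} shows that what matters for the best rate is a bound on their product, in the sense that $f_*>0$.

\end{document}
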